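\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\loss}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lh}{\widehat{\lambda}}
\newcommand{\lt}{\widetilde{\lambda}}
\newcommand{\lb}{\overline{\lambda}}

\begin{document}

\title{Sharp Rates of Absolute and Relative Bayes Risk Consistency for Spike Train Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider the classification of Poisson spike trains, recorded on $[0,T]$, from $L$ labeled examples. Pawlak, Pabian and Rzepka established Bayes risk consistency of a kernel rule for fixed $T$ and smooth intensities bounded away from zero, and left its rate open. We determine the minimax rate up to constant factors, jointly in $L$, $T$ and the lower bound on the intensities, which may be zero. The result covers both the excess risk and the ratio of the Bayes risk to the actual risk, although the Bayes risk may be exponentially small in $T$. A kernel rule attains the rate. For Lipschitz intensities bounded away from zero, $L\gg T^{3/2}$ is necessary and sufficient for uniform consistency in either sense. If the intensities range over $[0,C]$, the condition becomes $L\gg T^2$ for the excess risk and $L\gg T^2e^{2CT}$ for the ratio. For fixed $T$ the kernel rule is strongly consistent for all integrable intensities.
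\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{neuron} or a photon detector reports a list of event times, and a basic task is to decide which of two sources produced the list. The standard model is a Poisson process whose intensity depends on the source. When the two intensities are known and stay apart, the Bayes risk decays exponentially in the length $T$ of the recording \cite{rong,ppr}. In practice they must be learned from a number $L$ of labeled recordings.

The work closest to ours is that of Pawlak, Pabian and Rzepka \cite{ppr}. Their Theorem~7 states that the risk of a kernel plug-in rule tends in probability to the Bayes risk. There $T$ is fixed, the intensities are smooth and bounded away from zero, and the bandwidth satisfies $h\to0$ and $Lh^3\to\infty$. The rate of convergence is posed as an open question. Earlier consistency results for plug-in and nearest neighbor rules with continuous intensities are due to Cholaquidis et al.\ \cite{chol}, and Cox processes are treated in \cite{biau}. For signals in Gaussian white noise, Gadat, Gerchinovitz and Marteau \cite{ggm} found the minimax excess risk up to logarithms; see \cite{ella,meng} for diffusion paths. The effect of small values of a density or an intensity on its estimation is studied in \cite{pr,yara}. We are not aware of earlier matching upper and lower bounds for the Poisson classification problem.

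A rate for the excess risk would be only part of an answer. If the Bayes risk is of order $e^{-cT}$, an excess risk of order $L^{-1/3}$ still allows the learned rule to err exponentially more often than the optimal one. In Section~\ref{sec:bayes} we therefore introduce a scale of losses which runs from the excess risk to the relative excess risk. Section~\ref{sec:stab} studies the spike trains on which the Bayes rule errs. This is our main tool, and it needs no margin or separation condition. In Section~\ref{sec:rules} we prove that a kernel rule is strongly consistent for all integrable intensities whenever $h\to0$ and $Lh\to\infty$ (Theorem~\ref{th:univ}), and we bound its loss for every $L$ and $T$ (Theorem~\ref{th:upper}). Section~\ref{sec:lower} shows that no rule improves on this bound by more than a constant factor (Theorem~\ref{th:lower}). Theorems~\ref{th:upper} and~\ref{th:lower} together are the main result. All proofs are in the appendices.

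We write $a\lesssim b$ if $a/b$ is bounded by a constant, and $a\asymp b$ if also $b\lesssim a$. The letters $c,c'$ denote positive constants that may change from line to line. Except in Theorem~\ref{th:univ}, constants depend only on the kernel and on the numbers $\beta,M,C,\delta_0,\pi_0$ introduced below. They do not depend on $L,T,\delta,r$ or on the intensities. Finally, $a\gg b$ means $a/b\to\infty$, and $\|\cdot\|_1$ is the norm of $L^1[0,T]$.

\section{Bayes Classification Rule}
\label{sec:bayes}

\noindent A spike train is a finite set $\x\subset[0,T]$. Class $\omega_i$, $i=1,2$, has prior probability $\pi_i>0$ and generates a Poisson process with intensity $\lambda_i$. Put $\tau_i=\int_0^T\lambda_i$. With respect to the measure $d\x$ recalled in Appendix~A, the class densities and their weighted versions are
\begin{equation*}
f_i(\x)=e^{-\tau_i}\prod_{t\in\x}\lambda_i(t),\qquad F_i=\pi_if_i .
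\end{equation*}
The Bayes rule $\psi^*$ selects $\omega_1$ when $F_1\ge F_2$, and its risk is $\R^*=\int\min(F_1,F_2)\,d\x$. The risk of any rule $\psi$ satisfies
\begin{equation}
\R(\psi)-\R^*=\int|F_1-F_2|\,\ind(\psi\ne\psi^*)\,d\x. \label{eq:excess}
\end{equation}
For a learned rule, $\R(\psi)$ is conditional on the training data.

For a tolerance $r\in[0,1]$ we define the loss
\begin{equation}
\loss_r(\psi)=\frac{\R(\psi)-\R^*}{\R(\psi)+r}\in[0,1]. \label{eq:loss}
\end{equation}
The loss $\loss_1$ is the excess risk up to a factor of two. At the other end, $\loss_0=1-\R^*/\R(\psi)$ is the avoidable fraction of the error probability.

Fix $\beta,M,C>0$, $\delta_0\in[0,C)$ and $\pi_0\in(0,1/2]$, and let $m=\lceil\beta\rceil-1$. For $T\ge1$ and $0\le\delta\le\delta_0$, let $\mathcal P(T,\delta)$ be the set of problems with $\pi_1,\pi_2\ge\pi_0$ in which both intensities satisfy, on $[0,T]$,
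\begin{flalign*}
\mathbf{A1:}\quad&\delta\le\lambda(t)\le C,&&\\
\mathbf{A2:}\quad&|\lambda^{(m)}(t)-\lambda^{(m)}(s)|\le M|t-s|^{\beta-m},\qquad
|\lambda^{(j)}(t)|\le M\lambda(t)^{1-j/\beta}\quad(1\le j\le m).&&
\end{flalign*}
The value $\delta=0$ is allowed. The second part of $\mathbf{A2}$ is the flatness condition of Ray and Schmidt-Hieber \cite{rsh}. It is void for $\beta\le1$, which includes the Lipschitz case of \cite{ppr}. For any $\beta$ and a fixed $\delta>0$, it follows from the other conditions after enlarging $M$.

The empty train shows that $\R^*\ge\pi_0e^{-CT}$ under $\mathbf{A1}$. Hence all losses with $0\le r\le e^{-CT}$ agree up to the factor $1+1/\pi_0$, and \emph{from now on $e^{-CT}\le r\le1$}. Our results are expressed through
\begin{equation}
\rho=\delta+\frac rT,\qquad H=\log\frac er,\qquad
\theta=\log\Big(2+\frac H{T\rho}\Big),\qquad k=\frac{T\rho+H}{\theta}, \label{eq:par}
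\end{equation}
and
\begin{equation}
\eta=\rho^{-\frac{\beta+1}{2\beta+1}}L^{-\frac{\beta}{2\beta+1}},\qquad \eps=\eta\sqrt k. \label{eq:rate}
\end{equation}
Informally, $\rho$ is the lowest intensity level that matters, $\eta$ is the relative accuracy with which that level can be learned, and $k$ is the number of spikes at that level in a train that is hard to classify. We have
\begin{equation}
k\ge\max(T\rho,1/2), \label{eq:k}
\end{equation}
because $\log(2+x)\le1+x$, and because $T\rho\ge e^{1-H}$ gives $\theta\le2H$.

\section{The Bayes Rule and Risk: Stability Bounds}
\label{sec:stab}

\subsection{The Error Measure}

\noindent Given that the Bayes rule errs, the observed train has density $\min(F_1,F_2)/\R^*$. A relative risk bound requires control of the estimation error under this law, which can be far from both class laws. We work with a smooth substitute. Assume $\mathbf{A1}$ and put
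\begin{equation*}
\sigma=\frac rT,\qquad g_i=\lambda_i+\sigma,\qquad G_i(\x)=\pi_ie^{-\tau_i}\prod_{t\in\x}g_i(t),\qquad
Q=\frac{G_1G_2}{G_1+G_2},\qquad d\nu=\frac{Q\,d\x}{\R^*+r}.
\end{equation*}
Then $\rho\le g_i\le C+1$ and $Q\le\min(G_1,G_2)\le2Q$. The same harmonic mean occurs in the limiting nearest neighbor risk \cite{cover}. Its advantage here is the identity
\begin{equation}
Q(\x\cup\{t\})=Q(\x)\Lambda_{p(\x)}(t),\qquad
\Lambda_p=\frac{g_1g_2}{pg_1+(1-p)g_2},\qquad p(\x)=\frac{G_1(\x)}{G_1(\x)+G_2(\x)}. \label{eq:papa}
\end{equation}
Adding a spike thus multiplies the density by a factor which is at most $C+1$ and is as smooth in $t$ as the intensities.

We give each spike a weight, which is largest where an intensity is hardest to learn:
\begin{equation*}
w_i=\rho/g_i\le1,\qquad w=w_1+w_2,\qquad W(\x)=\sum_{t\in\x}w(t).
\end{equation*}
The first lemma shows that under $\nu$ the total weight is at most of order $k$.

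\begin{lemma}\label{lem:weight}
The total mass of $\nu$ is at most $2$, and for $0\le y\le1/(2k)$,
\begin{equation*}
\int(e^{yW}-1)\,d\nu\le4e^2ky .
\end{equation*}
\end{lemma}

\subsection{Fluctuations under the Error Measure}

\noindent The bias of an intensity estimate enters the decision function once for every spike. The next lemma shows that these contributions cancel under $\nu$, provided that the bias is nearly orthogonal to every $\Lambda_p$.

\begin{lemma}\label{lem:linear}
Let $0<y\le1/(88k)$. Let $v$ be a function on $[0,T]$ with $|v|\le1$, $v^2\le yw$ and
\begin{equation}
\Big|\int_0^Tv\Lambda_p\Big|\le y\int_0^Tw\Lambda_p\qquad\text{for all }p\in[0,1]. \label{eq:orth}
\end{equation}
Then $V(\x)=\sum_{t\in\x}v(t)$ satisfies $\int(\cosh V-1)\,d\nu\lesssim ky$.
\end{lemma}

Nearby spikes have dependent estimation errors. The last lemma allows a large penalty for such clusters. For an interval $I$ let $N_I(\x)=\#(\x\cap I)$ and $W_I(\x)=W(\x\cap I)$.

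\begin{lemma}\label{lem:cluster}
Partition $[0,T]$ into finitely many intervals $I$ of length at most $h$. If $1\le A\le1/h$ and $0\le y\le e^{-C-1}/(2k)$, then
\begin{equation*}
\int\Big\{\prod_I\big(1+yA^{N_I-1}W_I\big)-1\Big\}\,d\nu\lesssim ky .
\end{equation*}
\end{lemma}

The three lemmas are proved in Appendix~B.

\section{Nonparametric Classification Rules}
\label{sec:rules}

\subsection{Plug-in Classifiers}

\noindent The training set consists of $L$ independent labeled trains $(\mathbf X_j,Y_j)$, of which $L_i$ belong to $\omega_i$. Let $\widehat\pi_i=L_i/L$, and let $\widehat\tau_i$ be the mean number of spikes in the trains from $\omega_i$. Given estimates $\lh_i\ge0$, the plug-in rule $\widehat\psi$ selects $\omega_1$ when $\widehat F_1\ge\widehat F_2$, where
\begin{equation}
\widehat F_i(\x)=\widehat\pi_ie^{-\widehat\tau_i}\prod_{t\in\x}\lh_i(t). \label{eq:plug}
\end{equation}
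If $L_1L_2=0$, the decision is arbitrary. The following deterministic bound splits the estimation error into an additive part and a multiplicative part. It is proved in Appendix~C.

\begin{lemma}\label{lem:plug}
Assume $\mathbf{A1}$, and suppose that $\lh_i=\lambda_i^\flat e^{u_i}$ with $0\le\lambda_i^\flat\le g_i$. Put
\begin{equation*}
\Delta_i(\x)=\log\frac{\widehat\pi_i}{\pi_i}-(\widehat\tau_i-\tau_i)+\sum_{t\in\x}u_i(t),\qquad\Delta=\Delta_1-\Delta_2 .
\end{equation*}
Then
\begin{equation*}
\loss_r(\widehat\psi)\le\frac er\sum_{i=1}^2\|\lambda_i^\flat-\lambda_i\|_1+2\int(e^{|\Delta|}-1)\,d\nu .
\end{equation*}
\end{lemma}

\subsection{Kernel Classifiers}

\noindent For $0<h\le T$ divide $[0,T]$ into $\lceil T/h\rceil$ equal \emph{cells}. Their length lies in $[h/2,h]$. We use either of two kernels.

(a) If $\beta\le1$, take a symmetric probability density $K$, Lipschitz on the real line and supported on $[-1,1]$, and reflect it at the endpoints:
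\begin{equation*}
K_h(t,s)=\frac1h\Big\{K\Big(\frac{t-s}h\Big)+K\Big(\frac{t+s}h\Big)+K\Big(\frac{t+s-2T}h\Big)\Big\}.
\end{equation*}

(b) For any $\beta$, take the kernel $K_h(t,s)$ of the orthogonal projection in $L^2[0,T]$ onto the functions that are polynomials of degree at most $m$ on each cell.

Both kernels are symmetric and reproduce polynomials of degree at most $m$. For a constant $\kappa$ they satisfy $|K_h(t,s)|\le\kappa h^{-1}\ind(|t-s|\le h)$, and on each cell they are Lipschitz in $t$ with constant $\kappa h^{-2}$. The \emph{kernel rule} $\widehat\psi_h$ is \eqref{eq:plug} with
\begin{equation}
\lt_i(t)=\frac1{L_i}\sum_{j:\,Y_j=\omega_i}\ \sum_{s\in\mathbf X_j}K_h(t,s),\qquad
\lh_i=\max\Big(\lt_i,\frac1{Lh}\Big). \label{eq:kernel}
\end{equation}
In case (a), $\lt_i$ is the aggregated intensity estimate of \cite{ppr} with a boundary correction. The classifier of \cite{ppr} normalizes each train by its own spike count before averaging. We use \eqref{eq:kernel} directly, so that empty trains are admissible.

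Our first result removes all regularity assumptions from the consistency theorem. Its proof, in Appendix~C, follows the $L^1$ method of density estimation \cite{dg,dgl}.

\begin{theorem}\label{th:univ}
Fix $T>0$ and any nonnegative integrable $\lambda_1,\lambda_2$. Let $h\to0$ and $Lh\to\infty$. For every $z>0$ there is $c>0$ such that
\begin{equation*}
\Prob\big(\R(\widehat\psi_h)-\R^*>z\big)\le e^{-cL}
\end{equation*}
for all large $L$. In particular, $\R(\widehat\psi_h)\to\R^*$ almost surely.
\end{theorem}

The next theorem gives the rate. It is proved in Appendix~D.

\begin{theorem}\label{th:upper}
Let $h=\min\{1,(\rho/L)^{1/(2\beta+1)}\}$. For all $L\ge1$, $T\ge1$, $\delta\in[0,\delta_0]$ and $r\in[e^{-CT},1]$,
\begin{equation*}
\sup_{\mathcal P(T,\delta)}\E\,\loss_r(\widehat\psi_h)\lesssim
\min\Big\{1,\ \sqrt k\,\rho^{-\frac{\beta+1}{2\beta+1}}L^{-\frac\beta{2\beta+1}}\Big\}=\min(1,\eps).
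\end{equation*}
\end{theorem}

\section{Lower Bounds and Examples}
\label{sec:lower}

\noindent The Poisson likelihood ratio can equal one on a set that carries a fixed fraction of the Bayes risk. On such a set, a small perturbation of one intensity determines the optimal decision. The next lemma turns this into a lower bound.

\begin{lemma}\label{lem:tie}
Let $\pi_1=\pi_2=1/2$, and let $\lambda_1,\lambda_2$ satisfy $\mathbf{A1}$ and $\mathbf{A2}$ with $M/2$ in place of $M$. Suppose that both are constant on an interval $J$ of length at least $T/2$, and that the value $b$ of $\lambda_2$ there satisfies $b\asymp\rho$ and $\delta\le(1-c)b<(1+c)b\le C$. Let $\mathcal T$ be a set of trains, membership in which depends only on $\x\setminus J$ and $N_J(\x)$. Assume that
\begin{equation*}
f_1=f_2\ \text{ and }\ N_J\asymp k\ \text{ on }\mathcal T,\qquad P:=\int_{\mathcal T}f_2\,d\x\gtrsim\R^*+r .
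\end{equation*}
Then every learned rule $\widehat\psi$ has $\E\,\loss_r(\widehat\psi)\gtrsim\min(1,\eps)$ for some problem in $\mathcal P(T,\delta)$, obtained by changing $\lambda_2$ on $J$ by at most $cb$.
\end{lemma}

Such a set can be constructed for every choice of the parameters. This gives the converse of Theorem~\ref{th:upper}. Both proofs are in Appendix~E.

\begin{theorem}\label{th:lower}
For all $L\ge1$, $T\ge1$, $\delta\in[0,\delta_0]$ and $r\in[e^{-CT},1]$,
\begin{equation*}
\inf_{\widehat\psi}\ \sup_{\mathcal P(T,\delta)}\E\,\loss_r(\widehat\psi)\asymp\min(1,\eps),
\end{equation*}
where the infimum is over all rules based on $L$ labeled trains. In particular, the minimax loss tends to zero if and only if $L\gg k^{1+1/(2\beta)}\rho^{-1-1/\beta}$.
\end{theorem}

\begin{example}\label{ex:pos}
Let $\delta>0$ be fixed, as in \cite{ppr}. Then $\rho\asymp1$ and $k\asymp T$ for every $r$, with constants depending on $\delta$. The minimax values of $\E[\R(\widehat\psi)-\R^*]$ and of $\E[1-\R^*/\R(\widehat\psi)]$ both have order
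\begin{equation*}
\min\big\{1,\sqrt T\,L^{-\beta/(2\beta+1)}\big\}.
\end{equation*}
Thus $L\gg T^{1+1/(2\beta)}$ trains bring the risk within a factor $1+o_P(1)$ of the Bayes risk, even when the latter is exponentially small.
\end{example}

\begin{example}
Let $\delta=0$. Then $\rho=r/T$, $\theta\asymp H$ and $k\asymp1$. The minimax loss has order
\begin{equation*}
\min\big\{1,(T/r)^{(\beta+1)/(2\beta+1)}L^{-\beta/(2\beta+1)}\big\}.
\end{equation*}
The excess risk can be driven to zero uniformly exactly when $L\gg T^{1+1/\beta}$. The ratio $\R^*/\R(\widehat\psi)$ can be driven to one uniformly exactly when $L\gg(Te^{CT})^{1+1/\beta}$. Dropping the positive lower bound on the intensities therefore has a polynomial cost for the first criterion and an exponential cost for the second.
\end{example}

\begin{remark}
In Gaussian white noise, a fixed separation of the classes squares the rate, up to logarithms \cite{ggm}. This fails for spike trains. Fix $0<\delta<b<b'<C$, take $\lambda_1\equiv b'$ and $\lambda_2\equiv b$, and let $T$ be such that $n=T(b'-b)/\log(b'/b)$ is an integer. Then $f_1=f_2$ on the set $\mathcal T$ of trains with $n$ spikes. The contributions of the other counts to $\R^*$ decay geometrically, with ratios at most $n/(b'T)<1$ and $bT/n<1$, so $\R^*\lesssim P$. By Lemma~\ref{lem:tie}, the relative rate of Example~\ref{ex:pos} cannot be improved for uniformly separated intensities. For fixed $T$ of this form, the same holds for the rate $L^{-\beta/(2\beta+1)}$ of the excess risk.
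\end{remark}

\section{Concluding Remarks}

\noindent We have determined, up to constants, how many spike trains are needed to approach the Bayes risk in the absolute or the relative sense, and we have shown that a kernel plug-in rule needs no more. The bandwidth in Theorem~\ref{th:upper} depends on $\beta$, $\delta$ and $r$. We do not know whether one data-driven rule attains all these rates at once. For $\beta>1$ and intensities near zero, it also remains to be decided whether the flatness part of $\mathbf{A2}$ can be removed. Finally, the proofs use the Poisson structure, both in \eqref{eq:papa} and through independence on disjoint intervals. Processes with history-dependent intensities would require further arguments.

\appendices

\section{}

We collect the standard facts that are used below; see \cite{dvj}. The measure $d\x$ gives mass one to the empty train, and it is Lebesgue measure on $\{t_1<\dots<t_n\}$ for each $n\ge1$. For integrable $g\ge0$ and measurable $\Phi\ge0$,
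\begin{gather}
\int\prod_{t\in\x}g(t)\,d\x=\exp\Big(\int_0^Tg\Big), \label{eq:exp}\\
\int\sum_{\y\subset\x}\Phi(\y,\x\setminus\y)\,d\x=\iint\Phi(\y,\x)\,d\y\,d\x. \label{eq:mecke}
\end{gather}
If $0\le a,a'\le g$, then telescoping the product and using \eqref{eq:mecke} for one-point sets $\y$ gives
\begin{equation}
\int\Big|\prod_{t\in\x}a(t)-\prod_{t\in\x}a'(t)\Big|\,d\x\le\|a-a'\|_1\exp\Big(\int_0^Tg\Big). \label{eq:tele}
\end{equation}
From \eqref{eq:papa} and \eqref{eq:mecke} we obtain the Georgii--Nguyen--Zessin identity for $\nu$,
\begin{equation}
\int\sum_{t\in\x}\Phi(t,\x\setminus\{t\})\,d\nu(\x)=\int\!\!\int_0^T\Phi(t,\x)\Lambda_{p(\x)}(t)\,dt\,d\nu(\x). \label{eq:gnz}
\end{equation}
It extends to signed $\Phi$ when the integrals converge absolutely. Finally, let $\mathbf X$ be a Poisson process with intensity $\lambda$ and let $f$ be bounded. Bernstein's inequality (see \cite{reynaud} or \cite[Lemma~5]{ppr}) states that
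\begin{equation}
\Prob\Big(\Big|\sum_{t\in\mathbf X}f(t)-\int f\lambda\Big|\ge z\Big)\le2\exp\Big(-\frac{z^2}{2\int f^2\lambda+\|f\|_\infty z}\Big). \label{eq:bern}
\end{equation}

\section{}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
We have $G_i\ge F_i$ and $\int G_i\,d\x=\pi_ie^r$. Hence $\int Q\,d\x\le\R^*+e^r-1\le\R^*+2r$, which bounds the mass.

Let $W_i=\sum_{t\in\x}w_i(t)$. By convexity, $g_i(e^{\theta w_i}-1)\le\rho(e^\theta-1)$. Using $Q\le G_i$ and \eqref{eq:exp}, we get
\begin{equation*}
\int e^{\theta W_i}d\nu\le\frac{e^r}r\exp\{T\rho(e^\theta-1)\}\le e^He^{T\rho+H}\le e^{2\theta k}.
\end{equation*}
Since $\theta k\ge1$, H\"older's inequality gives $\int e^{W_i/k}d\nu\le2e^2$. By the Cauchy--Schwarz inequality, $\int e^{W/(2k)}d\nu\le2e^2$. The claim follows from the convexity bound $e^{yW}-1\le2ky\,(e^{W/(2k)}-1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
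The argument is a form of Stein's method for concentration \cite{chatterjee}. All integrals below converge, since $|V(\x)|\le\#\x$ and $\nu$ is bounded by a multiple of a Poisson law. We have $|\sinh(V+v)-\sinh V|\le e|v|\cosh V$. Apply \eqref{eq:gnz}, then the hypotheses on $v$, and then \eqref{eq:gnz} in the opposite direction:
\begin{align*}
\int V\sinh V\,d\nu&=\int\!\!\int_0^Tv(t)\sinh\big(V+v(t)\big)\Lambda_{p(\x)}(t)\,dt\,d\nu\\
&\le(1+e)y\int\cosh V\int_0^Tw(t)\Lambda_{p(\x)}(t)\,dt\,d\nu\\
&=(1+e)y\int\sum_{t\in\x}w(t)\cosh\big(V-v(t)\big)\,d\nu\ \le\ 11y\int W\cosh V\,d\nu .
\end{align*}
For every $z\ge0$,
\begin{equation*}
z\cosh V\le\tfrac12V\sinh V+e\,(e^{4z}-1).
\end{equation*}
Indeed, if $|V|\ge1+3z$, the first term suffices because $3\tanh1>2$. Otherwise $z\cosh V\le ze^{1+3z}\le e(e^{4z}-1)$. Taking $z=11yW$ and rearranging, we find
\begin{equation*}
\int V\sinh V\,d\nu\le2e\int(e^{44yW}-1)\,d\nu\lesssim ky
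\end{equation*}
by Lemma~\ref{lem:weight}. It remains to note that $\cosh V-1\le V\sinh V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
Let $\mathcal J$ be a nonempty family of the intervals, let $U$ be their union, and put $\Phi=\prod_{I\in\mathcal J}W_I$. Then
\begin{equation*}
\prod_{I\in\mathcal J}A^{N_I(\x)-1}W_I(\x)\le\sum_{\y\subset\x\cap U}A^{\#\y}\,\Phi(\x\setminus\y).
\end{equation*}
To see this, expand the left side as a sum over choices of one spike in each $I\in\mathcal J$, and let $\y$ consist of the other spikes in $U$. By \eqref{eq:papa}, $Q(\x\cup\y)\le(C+1)^{\#\y}Q(\x)$. Therefore \eqref{eq:mecke} and \eqref{eq:exp} bound the $\nu$-integral of the right side by
\begin{equation*}
e^{(C+1)A|U|}\int\Phi\,d\nu\le e^{(C+1)\#\mathcal J}\int\Phi\,d\nu .
\end{equation*}
Multiply by $y^{\#\mathcal J}$ and sum over $\mathcal J$. The integral in the lemma is then at most
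\begin{equation*}
\int\Big\{\prod_I(1+e^{C+1}yW_I)-1\Big\}d\nu\le\int\big\{\exp(e^{C+1}yW)-1\big\}d\nu ,
\end{equation*}
and Lemma~\ref{lem:weight} applies.
\end{proof}

\section{}

\begin{proof}[Proof of Lemma~\ref{lem:plug}]
Let $F_i^\flat(\x)=\pi_ie^{-\tau_i}\prod_{t\in\x}\lambda_i^\flat(t)$. Then $F_i^\flat\le G_i$ and $\widehat F_i=F_i^\flat e^{\Delta_i}$. Suppose that $F_1\ge F_2$ but $\widehat F_1\le\widehat F_2$, so that $F_1^\flat\le F_2^\flat e^{|\Delta|}$. Either $F_1^\flat\le F_2^\flat$, or $F_2^\flat<F_1^\flat$ and hence $F_2^\flat\le\min(G_1,G_2)\le2Q$. In both cases $F_1^\flat-F_2^\flat\le2Q(e^{|\Delta|}-1)$. The opposite disagreement is symmetric. Consequently
\begin{equation*}
|F_1-F_2|\,\ind(\widehat\psi\ne\psi^*)\le\sum_{i=1}^2|F_i-F_i^\flat|+2Q(e^{|\Delta|}-1).
\end{equation*}
By \eqref{eq:tele}, $\int|F_i-F_i^\flat|\,d\x\le e^r\|\lambda_i^\flat-\lambda_i\|_1$. Now use \eqref{eq:excess} and divide by $\R^*+r$.
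\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:univ}]
By \eqref{eq:excess}, the excess risk is at most $\sum_i\int|\widehat F_i-F_i|\,d\x$. Apply \eqref{eq:tele} with $g=\max(\lh_i,\lambda_i)$. It shows that this sum is below $z$ as soon as $|\widehat\pi_i-\pi_i|$, $|\widehat\tau_i-\tau_i|$ and $\|\lh_i-\lambda_i\|_1$ are below a threshold that does not depend on $L$. The first two quantities exceed a fixed threshold with exponentially small probability, by binomial and Poisson tail bounds. Also $\|\lh_i-\lambda_i\|_1\le\|\lt_i-\lambda_i\|_1+T/(Lh)$, so it remains to treat $\lt_i$.

If $\tau_i=0$, then $\lt_i=0$ almost surely. Otherwise let $n$ be the total number of training spikes in class $\omega_i$. Outside an event of exponentially small probability, $n\ge\pi_i\tau_iL/2$. Given $n$ and the labels, these spikes form an i.i.d.\ sample $s_1,\dots,s_n$ from $p=\lambda_i/\tau_i$. Moreover $\lt_i=\widehat\tau_i\widetilde p$, where $\widetilde p=n^{-1}\sum_jK_h(\cdot,s_j)$. Extend $p$ by zero. Bounding the bias directly, and the random part by the Cauchy--Schwarz inequality, gives
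\begin{equation*}
\E\big[\|\widetilde p-p\|_1\,\big|\,n\big]\le2\kappa\sup_{|u|\le h}\|p(\cdot+u)-p\|_1+\kappa\sqrt{\frac{2T}{nh}} .
\end{equation*}
This tends to zero uniformly over $n\ge\pi_i\tau_iL/2$. Moving one spike changes $\|\widetilde p-p\|_1$ by at most $4\kappa/n$. By McDiarmid's inequality \cite{dgl}, this norm exceeds its conditional mean by $z'$ with probability at most $\exp(-nz'^2/(8\kappa^2))$. The exponential bound follows, and the Borel--Cantelli lemma gives almost sure convergence.
\end{proof}

\section{}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Since $\loss_r\le1$, we may assume that $\eps$ is below a small constant. By \eqref{eq:k}, $\eta\le\sqrt2\,\eps$. As $\rho\le C+1$, this forces $L$ to be large, and $h=(\rho/L)^{1/(2\beta+1)}\lesssim L^{-1/(2\beta+1)}$. We will use the relations
\begin{equation}
h^\beta=\eta\rho,\qquad\frac1{Lh}=\eta^2\rho,\qquad\frac1L\le\frac TL\le\frac T{Lh}\le\eps^2. \label{eq:rel}
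\end{equation}

\emph{Step 1: local expansions.} Fix $t$, and put $\alpha=(\eta w(t))^{1/\beta}$. This number is small, and $h\le\alpha g_i(t)^{1/\beta}$ for $i=1,2$. Let $s=t+hu\in[0,T]$ with $|u|\le1$. Taylor's formula and $\mathbf{A2}$ give
\begin{equation}
\frac{g_i(s)}{g_i(t)}=1+\sum_{j=1}^ma_j(\alpha u)^j+O(\alpha^\beta),\qquad|a_j|\le M, \label{eq:taylor}
\end{equation}
where the $a_j$ do not depend on $u$. In particular, the ratio lies in $[1/2,2]$.

The corresponding ratio for $pg_1+(1-p)g_2$ is a convex combination of the two ratios in \eqref{eq:taylor}, so it has an expansion of the same form. So does a quotient of two such ratios, with coefficients bounded by a constant. This follows by expanding the denominator in a geometric series, since all terms of degree at least $m+1\ge\beta$ are $O(\alpha^\beta)$. Apply this to
\begin{equation*}
\varphi=\frac{\Lambda_p}{g_i}=\frac{g_{3-i}}{pg_1+(1-p)g_2}.
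\end{equation*}
We obtain a polynomial $\Pi_t$ of degree at most $m$, with $\Pi_t(t)=\varphi(t)$, such that uniformly in $p$,
\begin{equation}
|\varphi(s)-\Pi_t(s)|\lesssim\eta w(t)\varphi(t)\qquad\text{for }|s-t|\le h. \label{eq:phi}
\end{equation}

\emph{Step 2: the bias.} Let $\lb_i(t)=\int_0^TK_h(t,s)\lambda_i(s)\,ds$ and $b_i=\lb_i-\lambda_i$. Since the kernel reproduces polynomials, $|b_i|\lesssim h^\beta=\eta w_ig_i$. In particular, $g_i/2\le\lb_i+\sigma\le2g_i$. We claim that
\begin{equation}
\Big|\int_0^Tb_i\varphi\Big|\lesssim h^\beta\eta\int_0^Tw\varphi\le\eta^2\int_0^Tw\Lambda_p. \label{eq:cancel}
\end{equation}
The second inequality holds because $\rho\le g_i$. For kernel (a), the first follows from \eqref{eq:phi} with $m=0$ and the identity
\begin{equation*}
\int_0^Tb_i\varphi=-\frac12\iint K_h(t,s)\{\lambda_i(s)-\lambda_i(t)\}\{\varphi(s)-\varphi(t)\}\,ds\,dt .
\end{equation*}
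For kernel (b), $b_i$ is orthogonal on each cell $I$ to polynomials of degree at most $m$. Hence for every $t\in I$ we have $|\int_Ib_i\varphi|=|\int_Ib_i(\varphi-\Pi_t)|\lesssim|I|h^\beta\eta w(t)\varphi(t)$. Averaging over $t\in I$ and summing over the cells proves the claim.

Put $v_i=\log(1+b_i/g_i)$ and $V_i(\x)=\sum_{t\in\x}v_i(t)$. Then $|v_i|\lesssim\eta w_i$ and $|v_i-b_i/g_i|\lesssim\eta^2w$. By \eqref{eq:cancel}, Lemma~\ref{lem:linear} applies to $32v_i$ with $y=c'\eta^2$. It gives
\begin{equation}
\int(\cosh32V_i-1)\,d\nu\lesssim\eps^2. \label{eq:V}
\end{equation}

\emph{Step 3: pointwise moments of the noise.} The event $\Omega_0=\{L_1,L_2\ge\pi_0L/2\}$ has probability $1-O(1/L)$. In Steps 3--6 we condition on labels in $\Omega_0$ and fix a class $i$. Put
\begin{equation*}
n(t)=Lh\,g_i(t)=\frac1{\eta^2w_i(t)},\qquad
\xi=\frac{\lt_i-\lb_i}{\lb_i+\sigma},\qquad
Z=\max\Big\{1+\xi,\ \frac1{Lh(\lb_i+\sigma)}\Big\}.
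\end{equation*}
The pooled training spikes form a Poisson process with intensity $L_i\lambda_i$, and $\lambda_i(s)\le2g_i(t)$ for $|s-t|\le h$. Hence \eqref{eq:bern} gives, at each $t$,
\begin{equation}
\Prob\big(|\lt_i-\lb_i|\ge zg_i\big)\le2e^{-cn\min(z,z^2)},\qquad\E\xi=0,\qquad\E\xi^2\lesssim1/n. \label{eq:tail}
\end{equation}
As $n\ge\eta^{-2}\ge4$, we have $Z=1+\xi$ when $|\xi|\le1/2$. In all cases $1/(2n)\le Z\le1+|\xi|$. Let $B=\log^2L$, and let $Z_\circ$ be $Z$ truncated to the interval $[1/(2B),2B]$. For each fixed real $q$,
\begin{equation}
\E Z^q\le1+c_q/n,\qquad\E Z_\circ^q\le1+c_q/n. \label{eq:fixedq}
\end{equation}
Indeed, $Z^q-1-q\xi=O(\xi^2)$ when $|\xi|\le1/2$. When $|\xi|>1/2$, it is at most $(2n)^{|q|}+(1+|\xi|)^{|q|}+|q\xi|$, and by \eqref{eq:tail} this event contributes $O(1/n)$. The same bounds hold for $Z_\circ$. Splitting at $|\xi|=1/2$ also gives $Z_\circ^q\le1+q\xi+(c_*B)^{|q|}\xi^2$ for all $|q|\ge1$, with an absolute constant $c_*\ge1$. Thus, uniformly in $|q|\ge1$,
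\begin{equation}
\E Z_\circ^q\le1+c'(c_*B)^{|q|}/n. \label{eq:allq}
\end{equation}

\emph{Step 4: the truncation is rarely active.} We show that with probability $1-O(\eps^2)$,
\begin{equation}
|\lt_i-\lb_i|\le\frac18\Big(g_i+\frac B{Lh}\Big)\qquad\text{on }[0,T]. \label{eq:good}
\end{equation}
Place in each cell a grid of mesh at most $L^{-3}$. By \eqref{eq:rel}, $O(L^4)$ points suffice in all. By \eqref{eq:tail}, inequality \eqref{eq:good} holds at all grid points, with $1/32$ in place of $1/8$, except with probability $O(L^4e^{-cB})=O(1/L)$. By Chebyshev's inequality, $\widehat\tau_i\le CT+1$ except with probability $O(T/L)$. In that case $\lt_i-\lb_i$ has Lipschitz constant $O(T/h^2)=O(L/h)$ on each cell. Passing to the nearest grid point therefore costs $O(L^{-2}/h)$, which is less than $B/(32Lh)$, and it changes $g_i$ by at most a factor of two. This proves the assertion.

Under \eqref{eq:good} we have $|\xi|\le(1+B/n)/4$. Where $n\ge B$, this gives $Z\in[1/2,3/2]$. Where $n<B$, it gives $1/(2B)\le Z\le2B$. So \eqref{eq:good} implies that $Z=Z_\circ$ on $[0,T]$.

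\emph{Step 5: the noise along a test train.} Number the cells consecutively and split them into five families by their number modulo $5$. The values of $Z_\circ$ on a cell depend only on the training spikes within distance $h$ of it. Cells of one family are at least $2h$ apart, so the restrictions of $Z_\circ$ to them are independent. Let $S_{i,l}(\x)$ be the sum of $\log Z_\circ(t)$ over the spikes $t\in\x$ that lie in the $l$th family.

Put $A=(c_*B)^{64}$. Since $L$ is large, $A\le1/h$. Fix $\x$ and a cell $I$ with $j=N_I(\x)\ge1$. By the inequality between the arithmetic and geometric means,
\begin{equation*}
\E\prod_{t\in\x\cap I}Z_\circ(t)^{\pm32}\le\frac1j\sum_{t\in\x\cap I}\E Z_\circ(t)^{\pm32j}\le1+c'\eta^2A^{j-1}W_I(\x).
\end{equation*}
Here we used \eqref{eq:fixedq} for $j=1$, and \eqref{eq:allq} together with $32j\le64(j-1)$ for $j\ge2$. Multiply over the cells of a family, average over the two signs, and apply Lemma~\ref{lem:cluster}. The result is
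\begin{equation}
\E\int(\cosh32S_{i,l}-1)\,d\nu\lesssim\eps^2. \label{eq:S}
\end{equation}

\emph{Step 6: the additive error.} We will apply Lemma~\ref{lem:plug} with $u_i=v_i+\log Z$ and $\lambda_i^\flat=\lh_ie^{-u_i}$. By construction,
\begin{equation*}
g_ie^{u_i}=\max\Big(\lt_i+\sigma,\frac1{Lh}\Big)=\lh_i+d,\qquad\text{where}\quad
\sigma-d=\min\Big\{\sigma,\Big(\frac1{Lh}-\lt_i\Big)_+\Big\}.
\end{equation*}
Thus $0\le d\le\sigma$ and $0\le\lambda_i^\flat=g_i-de^{-u_i}\le g_i$, as the lemma requires. Moreover,
\begin{equation*}
\lambda_i^\flat-\lambda_i=d(1-e^{-u_i})+(\sigma-d).
\end{equation*}
By \eqref{eq:fixedq}, $\E(1-Z^{-1})^2\le\E(Z-Z^{-1})^2\lesssim\eta^2$. Since $|v_i|\lesssim\eta$, it follows that $\E|1-e^{-u_i}|\lesssim\eta$. Next, if $\sigma-d>0$, then
\begin{equation*}
(\sigma-d)g_i\le\sigma(\lambda_i+\sigma-d)\le\sigma\Big(\frac1{Lh}+|\lt_i-\lambda_i|\Big).
\end{equation*}
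The last bracket has expectation $O(\eta g_i)$, by \eqref{eq:rel}, Step 2 and \eqref{eq:tail}. Hence
\begin{equation}
\E\|\lambda_i^\flat-\lambda_i\|_1\lesssim T\sigma\eta=r\eta\lesssim r\eps. \label{eq:add}
\end{equation}

\emph{Step 7: conclusion.} Let $\Delta_\circ$ be $\Delta$ with $Z_\circ$ in place of $Z$ in both classes. By Step 4, the probability that $\Omega_0$ fails or that $\Delta_\circ\not\equiv\Delta$ is $O(\eps^2)$. The function $\Delta_\circ$ is a signed sum of sixteen terms, namely
\begin{equation*}
\log(\widehat\pi_i/\pi_i),\quad\widehat\tau_i-\tau_i,\quad V_i,\quad S_{i,1},\dots,S_{i,5}\qquad(i=1,2).
\end{equation*}
Each such term $X$ satisfies $\E[\ind_{\Omega_0}\int(\cosh32X-1)\,d\nu]\lesssim\eps^2$. For $V_i$ and $S_{i,l}$ this is \eqref{eq:V} and \eqref{eq:S}. For the first term, $\cosh32X-1\lesssim(\widehat\pi_i-\pi_i)^2$ on $\Omega_0$. For the second, $L_i\widehat\tau_i$ is Poisson given the labels, so that the conditional mean of $e^{\pm32X}$ is at most $e^{c'T/L}$. In both cases \eqref{eq:rel} gives the bound.

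By convexity,
\begin{equation*}
(e^{|\Delta_\circ|}-1)^2\le2(\cosh2\Delta_\circ-1)\le\frac18\sum_X(\cosh32X-1).
\end{equation*}
Since $\nu$ has mass at most $2$, the Cauchy--Schwarz inequality yields $\E[\ind_{\Omega_0}\int(e^{|\Delta_\circ|}-1)\,d\nu]\lesssim\eps$. Insert this and \eqref{eq:add} into Lemma~\ref{lem:plug}, and bound the loss by one on the exceptional event. We obtain $\E\,\loss_r(\widehat\psi_h)\lesssim\eps$.
\end{proof}

\section{}

\begin{proof}[Proof of Lemma~\ref{lem:tie}]
We use a hypercube of alternatives, as in Assouad's method \cite{tsybakov}. Fix a function $\phi\in C^\infty$ with compact support in $(0,1)$, $\phi(1-u)=-\phi(u)$ and $\|\phi\|_\infty=1$. Divide $J$ into equal intervals $I$ of length $\ell\asymp(\rho/L)^{1/(2\beta+1)}$, and let $\phi_I$ be $\phi$ transferred affinely to $I$. Let $a=c_0\min(\eta,k^{-1/2})$, where $c_0$ is a small constant. For independent uniform signs $\zeta_I$ put
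\begin{equation*}
\lambda_2^\zeta=\lambda_2+ab\sum_I\zeta_I\phi_I .
\end{equation*}

\emph{The alternatives are admissible.} We have $a\le2c_0\min(\eta,1)$ and $\ell^\beta\asymp\eta b$. The H\"older constant of the $m$th derivative of the perturbation is $O(ab\ell^{-\beta})=O(c_0)$. For $1\le j\le m$, its $j$th derivative is $O(a\eta^{-j/\beta}b^{1-j/\beta})=O(c_0b^{1-j/\beta})$. Hence $\mathbf{A1}$ and $\mathbf{A2}$ hold for small $c_0$.

The Bayes rule of the unperturbed problem depends on $\x\cap J$ only through $N_J$. Since $\int\phi=0$, the perturbation does not change the risk of this rule. The perturbed Bayes risks are therefore at most $\R^*$.

\emph{The likelihood ratio on $\mathcal T$.} For $\x\in\mathcal T$,
\begin{equation*}
D:=\log\frac{f_2^\zeta(\x)}{f_1(\x)}=d_0+\sum_I\zeta_Id_I,\qquad
d_I=\sum_{t\in\x\cap I}\operatorname{artanh}\big(a\phi_I(t)\big),\qquad|d_0|\le a^2N_J .
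\end{equation*}
Let $s^2=\sum_Id_I^2$. Under $f_2$, given $\x\setminus J$ and $N_J=n$, the spikes in $J$ are independent and uniform. For fixed $\zeta$, the variable $\sum_I\zeta_Id_I$ is then a sum of $n$ independent symmetric terms, each bounded by $2a$ and with variance at least $a^2\int\phi^2$. Averaging its second and fourth moments over $\zeta$ gives $\E s^2\ge na^2\int\phi^2$ and $\E s^4\le48n^2a^4$. By the Paley--Zygmund inequality, there is a set $\mathcal T'\subset\mathcal T$ of $f_2$-probability $\gtrsim P$ on which $s\gtrsim a\sqrt{N_J}$. The constants here depend only on $\phi$. Since $a\sqrt{N_J}\lesssim c_0$, we may also assume that $|d_0|\le s/16$ on $\mathcal T'$.

\emph{The training data reveal few signs.} We may give the learner $L$ trains from each class. The data in different intervals $I$ are independent given $\zeta$, and their law $P_{I,\pm}$ in $I$ depends only on $\zeta_I=\pm1$. The Kullback--Leibler divergence between $P_{I,+}$ and $P_{I,-}$ is $O(L\ell ba^2)=O(c_0^2)$. By Pinsker's inequality, their total variation distance is at most $\gamma=10^{-3}$ for small $c_0$. We can thus write $P_{I,\pm}=(1-\gamma)P_{I,0}+\gamma P'_{I,\pm}$ with probability measures $P_{I,0}$ and $P'_{I,\pm}$.

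Generate the data from these mixtures, and call $I$ \emph{revealed} if the second component is used. Each interval is revealed with probability $\gamma$, independently of $\zeta$. Given the data, the set of revealed intervals and their signs, the other signs remain independent and uniform.

Fix $\x\in\mathcal T'$. By the Chebyshev and Markov inequalities, with probability at least $1-258\gamma>1/2$,
\begin{equation*}
\Big|\sum_{I\text{ revealed}}\zeta_Id_I\Big|\le\frac s{16},\qquad\sum_{I\text{ revealed}}d_I^2\le\frac{s^2}2 .
\end{equation*}
On this event the sum over the other intervals is conditionally symmetric, with variance at least $s^2/2$. Its fourth moment is at most three times its squared variance. By the Paley--Zygmund inequality it is at least $s/\sqrt8$ with probability at least $3/32$, and likewise at most $-s/\sqrt8$. So with probability at least $3/64$, the learned rule disagrees at $\x$ with the perturbed Bayes rule $\psi_\zeta^*$ while $|D|\ge s/5$.

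\emph{Conclusion.} By \eqref{eq:excess}, the excess risk in the perturbed problem is at least
\begin{equation*}
E'=\frac12\int_{\mathcal T'}f_2\min(1,|e^D-1|)\,\ind(\widehat\psi\ne\psi^*_\zeta)\,d\x .
\end{equation*}
We have $E'\le P$. Averaging over the signs and the data gives $\E E'\gtrsim Pa\sqrt k\asymp P\min(1,\eps)$. Finally, $\loss_r(\widehat\psi)\ge E'/(E'+\R^*+r)\gtrsim E'/P$. Some choice of $\zeta$ therefore has the required expected loss.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
The upper bound is Theorem~\ref{th:upper}. For the lower bound we verify the hypotheses of Lemma~\ref{lem:tie} with $b=\min\{2\rho,(C+\delta_0)/2\}$, which meets the conditions on $b$. Put $\mu=T\rho\ge r$ and $c_1=C/(12(1+C))$. Let $c_2<1$ be a small constant, to be fixed in Case 3.

\emph{Case 1: $c_1k\ge16\max(1,\mu)$.} Then $H\ge\mu$. Let $y=2\mu$ and $n=\lfloor c_1k\rfloor$, so that $n\asymp k$ and $4\le n/y\le e^\theta$. Since $\theta\ge\log2$,
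\begin{equation}
y+n\log(n/y)\le3n\theta\le6c_1H. \label{eq:cost}
\end{equation}
Define $z>n$ by $z^ne^{-z}=y^ne^{-y}$, that is, by
\begin{equation*}
z-n\log(z/n)=y+n\log(n/y).
\end{equation*}
The left side is increasing for $z>n$ and is at least $z/2$. As $2-\log2<\log4$, we have $z\ge2n$. By \eqref{eq:cost} and $H\le(1+C)T$, we also have $z\le CT$. In particular $2\rho=y/T\le C/8$, so $b=y/T$.

Take $\lambda_1\equiv z/T$, $\lambda_2\equiv b$, $J=[0,T]$ and $\mathcal T=\{N_J=n\}$. Then $f_1=f_2$ on $\mathcal T$. By \eqref{eq:cost} and $n!\le n^n$,
\begin{equation*}
P=y^ne^{-y}/n!\ge e^{-H}=r/e .
\end{equation*}
Going down from $n$, successive Poisson$(z)$ probabilities have ratio at most $1/2$. Going up from $n$, successive Poisson$(y)$ probabilities have ratio at most $1/4$. Hence $\R^*\le2P$, and the lemma applies.

\emph{Case 2: $c_1k<16\max(1,\mu)$ and $\mu\ge c_2$.} By \eqref{eq:k}, $k\asymp\mu\asymp bT$. Take $\lambda_1=\lambda_2\equiv b$, $J=[0,T]$ and $\mathcal T=\{bT/2\le N_J\le2bT+1\}$. Since $bT\gtrsim1$, we have $P\gtrsim1$, and the lemma applies.

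\emph{Case 3: $c_1k<16$ and $\mu<c_2$.} Now $k\asymp1$. Let $\chi_0(s)$ be proportional to $\int_s^1\{x(1-x)\}^{m+1}dx$ on $[0,1]$, with $\chi_0(0)=1$. Extend it by $1$ to the left and by $0$ to the right. It has $m+1$ bounded continuous derivatives. The function $\min(\chi_0,1-\chi_0)$ vanishes at $0$ and $1$ to order $m+2>\beta$, and therefore
\begin{equation*}
|\chi_0^{(j)}|\lesssim\min(\chi_0,1-\chi_0)^{1-j/\beta},\qquad1\le j\le m .
\end{equation*}
Let $\chi(t)=\chi_0((t-1)/(t_0-1))$. For $u,v\in[0,C]$ we have $u\chi+v(1-\chi)\ge|u-v|\min(\chi,1-\chi)$. Hence, for a large enough constant $t_0$, all these functions satisfy $\mathbf{A2}$ with $M/2$.

Since $e^{-CT}\le\mu<c_2$, a small $c_2$ ensures that $T\ge2t_0$ and $b=2\rho=2\mu/T$. Put $J=[t_0,T]$ and
\begin{equation*}
\lambda_1=u\chi+v(1-\chi),\qquad\lambda_2=C\chi+b(1-\chi),\qquad v=\frac{\log(1/\mu)}T\in[\rho,C],
\end{equation*}
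where $u\in[\mu,C]$ is still to be chosen. Both intensities satisfy $\mathbf{A1}$. Uniformly in $u$, we have $e^{-\tau_1}\asymp\mu$ and $e^{-\tau_2}\asymp1$.

Let $\mathcal T$ consist of the trains with one spike in $[0,1]$, one spike in $J$, and no others. On $\mathcal T$,
\begin{equation*}
\frac{f_1}{f_2}=\frac{uv}{Cb}\,e^{\tau_2-\tau_1}\asymp u\log(1/\mu),
\end{equation*}
with constants that do not depend on $c_2$. For small $c_2$ this ratio is below one at $u=\mu$ and above one at $u=C$. By continuity we can choose $u$ so that it equals one. Then $P=Cb|J|e^{-\tau_2}\asymp\mu\ge r$. The rule that selects $\omega_1$ exactly when $N_J\ge1$ shows that
\begin{equation*}
\R^*\le\tfrac12\big(e^{-v|J|}+b|J|\big)\lesssim\mu .
\end{equation*}
The lemma applies in this case as well, and the proof is complete.
\end{proof}

\end{document}
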